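# On the Cost of Finding the Best Beam Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beam curves are an exponentially large family of candidate edges, searched by stitching short curves along a binary partition of the image. For an image with $N$ pixels, the known exhaustive search takes $O(N^{1.5})$ operations, and its $O(N\log N)$ variant carries no guarantee. We ask how many operations are needed to find the best beam curve exactly. For computations built from additions and maxima, we show that the answer is $N^{\alpha+o(1)}$, where $1.233<\alpha<1.237$. The constant comes from a simple rule: label each cut of the partition by the sum of the labels of the two cuts on which it ends. We give an algorithm with this exponent and a matching unconditional lower bound. Finally, we show that unrestricted algorithms can improve on $\alpha$ only by also improving on the cubic exponent for finding a heaviest triangle in a graph.

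## 1 Introduction

This paper studies the computational cost of searching for faint curved edges. In heavy noise, an edge becomes visible only after its contrast is averaged along its length. Since its shape is unknown, a detector must compare the matched filter responses of many curves. Ofir et al. [1] do this with the *beam-curve binary tree*. They halve the image recursively and, in every tile, keep one curve for each pair of points on different sides.

Their construction has a stringent version that costs $O(N^{1.5})$ and a greedy version that costs $O(N\log N)$. When curves are ranked by an additive score, the stringent version is exact. However, it computes a whole table of optimal curves, while a detector may need only the best curve across the image, or the best curve through each location. This raises the following question: *how many operations does an exact search of the beam curves require?*

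One might expect nearly linear time, as for shortest paths in a grid. The obstacle is that a beam curve crosses each cut of the tree at most once. A search that advances along the curve must therefore remember which cuts have been used. We determine how many different pasts it has to distinguish in each tile. Starting from the label 1 on the four sides of the image, this number is obtained by giving every cut the sum of the labels at its two ends.

The count leads to an exact $O(N^{1.237})$ algorithm, which follows pasts in large tiles and computes tables only in small ones. Within the same bound it finds the best additive score through every elementary segment, and the curve of highest mean response across the image. The recursion of [1] does not guarantee the latter, as its authors note.

Complementing the algorithm, we prove that its exponent is optimal among max-plus circuits, the standard model of pure dynamic programming. In this model the table itself needs $\Theta(N^{1.5})$ operations. For unrestricted algorithms, we show that a nearly linear exact search would find a heaviest triangle in a graph with $\nu$ vertices in time $O(\nu^{2.7})$.

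## 2 Previous work

Beam curves were introduced by Alpert et al. [3], building on the beamlets of Donoho and Huo [4], with an $O(N^{2.5})$ quadtree algorithm. The binary tree and the $O(N^{1.5})$ bound are from [2], [1]. We know of no later exact algorithm designed for this family, and of no lower bound. Felzenszwalb and McAllester [5] use heuristic search to accelerate a different compositional model of curves.

A related line of work optimizes over the orderings consistent with a fixed binary tree [6], [7]. We borrow from it the idea of recording, for each ancestor of a node, whether its sibling comes earlier or later. At level $j$ this gives $2^j$ possibilities. For beam curves we show that $O(1.367^j)$ suffice on average.

For ordinary shortest paths in planar graphs, boundary tables can be handled quickly because crossing paths can exchange their tails [8]. This exchange is not available for beam curves. Our lower bound stores matrices in the turns of a grid, an idea used by Abboud and Dahlgaard [9], and combines it with a fooling-set argument. We also use the circuit techniques of Schnorr [10] and of Jerrum and Snir [11], as presented by Jukna [12].

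Finally, finding a heaviest triangle and computing a max-plus matrix product are equivalent under subcubic reductions [13]. Both were long conjectured to need essentially cubic time. Alman and Vassilevska Williams [14] recently obtained $O(\nu^{2.9995})$, and improvements have followed, e.g., [15]. Inserting the product of [14] into the stringent recursion gives the exponent $1.49975$. In view of this progress, we state our reduction quantitatively and assume no hardness conjecture.

## 3 Exact search of beam curves

### 3.1 Problem setup

The image consists of $n\times n$ *cells* of $5\times5$ pixels. Neighboring cells share their boundary pixels, and $n$ is a power of two, so $N=\Theta(n^2)$. The whole image is the tile of level $0$. Every tile larger than a cell is halved by a *cut*, horizontal at even levels and vertical at odd levels. A tile $V$ of level $j$ has *size* $s(V)=n2^{-j/2}$.

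The two sides of a tile parallel to its cut are its *end sides*. The other two, which the cut bisects, are its *split sides*. These roles are exchanged in the children.

A *gate* is a boundary pixel together with a side containing it. A *segment* is a directed straight line between gates on different sides of a cell. Following [1], a *beam curve* of $V$ between gates $x,y$ on different sides is defined recursively. In a cell it is the segment from $x$ to $y$. In a larger tile it is either

- a beam curve of one child from $x$ to $y$; or
- a beam curve of one child from $x$ to a pixel of the cut, followed by a beam curve of the other child from that pixel to $y$.

A *chain* is a continuous sequence of segments that passes from cell to adjacent cell through midpoints of sides. Induction on the tile gives three facts.

- **(F1)** Any two gates on different sides are joined by a beam curve.
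- **(F2)** The segments of a beam curve that belong to any one tile are consecutive. In particular, no segment is repeated.
- **(F3)** A chain from boundary to boundary that is monotone in both coordinates is a beam curve, since it meets each grid line at most once.

A *coarse curve* is defined in the same way, with the tiles of a fixed level in place of cells and one gate per side. It obeys the same facts. Filling its tiles with beam curves whose endpoints match gives a beam curve.

Each segment has a real weight, and the weight of a curve is the sum over its segments. The *table* $M_V(x,y)$ holds the largest weight of a beam curve of $V$ from $x$ to $y$. The definition expresses it through a constant number of max-plus products of the children's tables. It can therefore be computed in $O(s(V)^3)$ operations. Our basic problem is to compute
$$
\mathrm{OPT}=\text{the largest weight of a beam curve from the left side of the image to the right side}.
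$$

Matched filters fit this setting. The signed response in [1] is a ratio $R=A/D$, where the intensity difference $A$ and the filter area $D>0$ are both sums over segments. Thus a curve has $R\ge\lambda$ exactly when its weight under $A-\lambda D$ is nonnegative.

A *max-plus circuit* is a fixed sequence of binary additions and maxima, applied to the weights and the constants $0,-\infty$. It must be correct for all real weights. Its size is the number of operations. The table recursion is such a circuit.

### 3.2 Labels and main results

Give each side of the image the label $1$. Proceeding from coarse to fine, give each cut the sum of the labels of the two cuts or image sides on which it ends. A side of a tile inherits the label of the cut or image side containing it.

Let $\kappa(V)$ be the sum of the labels of the split sides of $V$, which is the label of its cut. At levels $0,1,2$ it equals $2,3,4$, and at level $3$ it equals $5$ or $6$. Let $\kappa_j$ be its value on a uniformly random tile of level $j$. Define $\psi$, $\theta_*$ and $\alpha$ by
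$$
\psi(\theta)=\lim_{j\to\infty}\frac1j\log_2\mathbb E\,\kappa_j^{\theta},\qquad
\psi(\theta_*)=\frac{1-\theta_*}{2},\qquad
\alpha=\frac{3-\theta_*}{2}. \tag{1}
$$

**Theorem 1.** *The smallest max-plus circuit for $\mathrm{OPT}$ has size $N^{\alpha+o(1)}$, and $1.233<\alpha<1.237$. A circuit for $\mathrm{OPT}$ can be built and evaluated in time $N^{\alpha+o(1)}$. The smallest circuit for the table of the whole image has size $\Theta(N^{1.5})$.*

**Theorem 2.** *Consider unrestricted algorithms and integer weights of polynomial magnitude.*

*(a) If max-plus products of $\nu\times\nu$ matrices take time $O(\nu^\tau)$, with $2<\tau<3$, then $\mathrm{OPT}$ takes time $O(N^\beta)$ for some $\beta<\alpha$.*

*(b) If $\mathrm{OPT}$ takes time $O(N^\beta)$, with $1\le\beta<\alpha$, then the largest weight of a triangle in a graph with $\nu$ vertices can be computed in time $O(\nu^{3-\delta})$ for every $\delta<(\alpha-\beta)/(2-\alpha)$.*

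## 4 The search exponent

We begin by checking that (1) makes sense and by estimating $\alpha$.

**Lemma 1.** *The limit in (1) exists for $\theta\ge0$, and $\mathbb E\,\kappa_j^\theta\ge2^{j\psi(\theta)}$ for all $j$. The number $\theta_*\in(0,1)$ exists and is unique. Moreover, $\mathbb E\,\kappa_j^2=O(1.886^j)$ and $1.233<\alpha<1.237$.*

*Proof.* By induction, $\kappa(V)$ is at least every side label of $V$, and each child $V'$ satisfies $\kappa(V)<\kappa(V')\le2\kappa(V)$. The labels below $V$ are nonnegative linear combinations of its four side labels. They are therefore at most $\kappa(V)$ times the labels obtained by treating $V$ as the whole image. Hence
$$
\mathbb E\,\kappa_{j+k}^\theta\le\mathbb E\,\kappa_j^\theta\;\mathbb E\,\kappa_k^\theta .
$$
By Fekete's lemma, the limit exists and is an infimum. The function $\psi$ is convex and nondecreasing, with $0\le\psi(\theta)\le\theta$. In particular, it is continuous.

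Next, descend through uniformly random children. Let $\rho_j$ be the sum of the squares of the two split labels at level $j$. For $j\ge1$,
$$
\kappa_{j+1}=\kappa_j+\xi,\qquad \rho_{j+1}=\kappa_j^2+\xi^2,
$$
where $\xi$ is one of the two split labels at level $j-1$, chosen by a fresh fair coin. Its conditional mean is $\kappa_{j-1}/2$, and its conditional second moment is $\rho_{j-1}/2$. Thus $\mathbb E\kappa_{j+1}=\mathbb E\kappa_j+\frac12\mathbb E\kappa_{j-1}$, which gives
$$
\psi(1)=\log_2\frac{1+\sqrt3}{2}\in(0.44998,\,0.45).
$$
Since $\psi(0)=0<\psi(1)$, the number $\theta_*$ exists and is unique.

For $a_j=\mathbb E\kappa_j^2$, $b_j=\mathbb E\kappa_j\kappa_{j-1}$ and $c_j=\mathbb E\rho_j$, we obtain
$$
a_{j+1}=a_j+b_j+\tfrac12c_{j-1},\qquad b_{j+1}=a_j+\tfrac12b_j,\qquad c_{j+1}=a_j+\tfrac12c_{j-1}.
$$
The sequences $\mu^j$, $\mu^j/(\mu-\frac12)$ and $\mu^{j+1}/(\mu^2-\frac12)$ satisfy the last two equations. They satisfy the first with $\ge$ whenever
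$$
\mu\ge1+\frac1{\mu-1/2}+\frac1{2\mu^2-1}.
$$
This holds for $\mu=1.886$, where the right side is below $1.8851$. A constant multiple of these sequences then dominates $(a_j,b_j,c_j)$. Hence $a_j=O(1.886^j)$ and $\psi(2)<0.91534$.

Finally, put $u=1-\theta_*$. Convexity gives
$$
\psi(1)-u\bigl(\psi(2)-\psi(1)\bigr)\le\frac u2\le(1-u)\psi(1).
$$
It follows that $0.466<u<0.474$, and $\alpha=1+u/2$. $\square$

## 5 The search algorithm

We reduce the search to a heaviest path problem in an acyclic graph. The graph contains several copies of each cut, which stand for different pasts of the curve.

### 5.1 Ports and networks

A *port* of a tile is a copy of the gates of one side, declared to be an *entry* or an *exit*. A *request* $pq$ is a pair of ports on different sides, one an entry and one an exit. We write the pair in either order.

A *network* for $V$ and a set of requests $\mathcal R$ is a weighted acyclic graph with a vertex for each gate of each port, and possibly other vertices. No arc enters an entry port or leaves an exit port. For a gate $x$ of an entry $p$ and a gate $y$ of an exit $q$, we require the following. If $pq\in\mathcal R$, the heaviest path from $x$ to $y$ has weight $M_V(x,y)$. Otherwise there is no such path.

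Networks are assembled from those of the children. A port on an end side passes to one child, and a port on a split side passes to both. These *old* ports keep their names, and are attached to the ports of $V$ by arcs of weight zero. The children also receive *new* ports on the cut. A *link* connects a new exit of one child to a new entry of the other, pixel by pixel, with arcs of weight zero.

**Lemma 2.** *Networks of the two children, joined in this way, form a network for $(V,\mathcal R)$ provided that*

*(i) two old ports of one child form a request of that child exactly when they form a request of $V$; and*

*(ii) an old port of one child is connected to an old port of the other by a sequence "request, link, request" exactly when they form a request of $V$.*

*Proof.* No request joins two ports on the same side. A path that enters a child through the cut therefore cannot return to the cut. So the graph is acyclic, and every path uses at most one link. By (i) and (ii), paths with no link and paths with one link realize the two cases in the definition of a beam curve, for precisely the requested pairs. $\square$

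### 5.2 Hierarchical construction

To keep the number of new ports small, we organize requests into two types of *jobs*.

- A *corner* $C(e,p)$ has a port $e$ on an end side, a port $p$ on a split side, and the request $pe$.
- A *fork* $F(e,p,q)$ has, in addition, a port $q$ on the other split side. Its requests are $pe$ and $pq$.

In both cases $e$ is the *end port*. The child containing $e$ is the *near* child of the job, and the other is its *far* child.

Certain further requests can be served by ports that the jobs create anyway. A *spare* refers to a corner $C(u,v)$ and to a second job $K$ whose end port is on the side opposite $u$. It contributes the following requests.

| Kind | Second job $K$ | Requests | Condition |
|---|---|---|---|
| 1 | $C(e,p)$ | $ue$ | none |
| 2 | $F(e,p,q)$ | $ue,\ uq$ | $q$ and $v$ on opposite sides |
| 3 | $F(e,p,q)$ | $up$ | $p$ and $v$ on opposite sides |

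A *plan* on a tile is a partition of its ports into jobs, together with a list of spares. Its requests are those of its jobs and spares.

**Lemma 3.** *Every plan on a tile can be refined into plans on the children and links that satisfy the conditions of Lemma 2. Each child receives as many new ports as the parent has ports on its split sides. If the parent has $f$ forks, then each child has exactly $f$ more jobs and at most $f$ more spares than the parent.*

*Proof.* Refine each job as follows, using fresh ports $a,a',b,b'$ for each job. Recall that end sides and split sides exchange roles in a child.

| Job | Near child | Far child | Links |
|---|---|---|---|
| $C(e,p)$ | $F(p,e,a)$ | $C(p,a')$ | $aa'$ |
| $F(e,p,q)$ | $F(q,a,e),\ C(p,b)$ | $C(p,a'),\ C(q,b')$ | $aa',\ bb'$ |

A new port is an entry if its requests lead to exits, and an exit otherwise. Every link then joins an exit to an entry.

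For a corner, the request $pe$ is retained in the near child. It is carried across the cut by $e,a,a',p$.

For a fork, the link $aa'$ connects the far half of $p$ to $e$ and to the near half of $q$. The link $bb'$ connects the near half of $p$ to the far half of $q$. These are exactly the required crossings.

We must also retain the fork's requests inside the children. In the near child, $pq$ and $pe$ form a spare of kind 2, with corner $C(p,b)$ and second job $F(q,a,e)$. Its condition holds because $e$ is opposite the cut. In the far child, $pq$ forms a spare of kind 1, with jobs $C(p,a')$ and $C(q,b')$.

It remains to refine the spares of the parent. Consider one with corner $C(u,v)$ and second job $K$. The corner produces a fork $F(v,u,a_0)$ in its near child, and $a_0$ has a request only with $u$. The other child is the near child of $K$. Link $a_0$ to the port $a$ of $K$ for kinds 1 and 2, and to the port $b$ of $K$ for kind 3. In the three cases that port has requests with $\{e\}$, $\{e,q\}$ and $\{p\}$, respectively. So the link carries exactly the requests of the spare across the cut.

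For kind 1 nothing remains. For kinds 2 and 3 we must also retain a request $ur$ in the child containing $u$, where $r=q$ or $r=p$, respectively. This is the far child of $K$, so it contains a corner $C(r,r')$ with $r'$ on the cut. It also contains $F(v,u,a_0)$. The ports $r,v$ are on opposite sides by the condition on the spare, and $u$ is opposite the cut. Hence $ur$ is a spare of kind 3 with these two jobs.

All spares in the children have requests between old ports only, so they create no further crossings. This proves (i) and (ii). The counts follow from the table, since each fork and each spare produces at most one spare per child. $\square$

We start with one fork on the whole image, taking $p$ to be an entry on the left side and $q$ an exit on the right side. We then apply the following procedure.

> **Algorithm 1.** $\mathrm{Network}(V,\text{plan})$
>
> 1. If $\kappa(V)\ge s(V)$, compute the table $M_V$. For every request, join each gate $x$ of its entry to each gate $y$ of its exit by an arc of weight $M_V(x,y)$. Return this graph.
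> 2. Otherwise, refine the plan by Lemma 3 and call $\mathrm{Network}$ on both children.
> 3. Join the two networks by Lemma 2 and return the result.

The recursion stops at the cells at the latest. One pass in topological order then finds the heaviest path from $p$ to $q$, whose weight is $\mathrm{OPT}$. The shape of the graph does not depend on the weights, so the whole computation is a max-plus circuit. Backtracking recovers an optimal curve.

### 5.3 Computational complexity

By Lemma 3, the numbers of ports obey the same addition rule as the labels. Each side therefore has at most as many ports as its label. Every job has exactly one port on an end side. So a tile $V$ with parent $U$ has at most $\kappa(U)$ jobs, and it has fewer spares than jobs.

If the recursion reaches $V$, then $\kappa(U)<s(U)=\sqrt2\,s$, where $s=s(V)$. Thus $V$ has $O(s)$ jobs and spares. Refining and joining cost $O(s^2)$. If the recursion stops at $V$, the table and the arcs cost $O(s^3)$. In either case, for $0\le\theta\le1$, the cost is at most a constant times
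$$
s^2\min\{\kappa(V),s\}\le\kappa(V)^\theta s^{3-\theta}.
$$
Summing over all tiles gives
$$
\sum_j2^j\bigl(n2^{-j/2}\bigr)^{3-\theta}\,\mathbb E\kappa_j^\theta
=n^{3-\theta}\sum_{j\le2\log_2n}2^{-j(1-\theta)/2}\,\mathbb E\kappa_j^\theta. \tag{2}
$$
At $\theta=\theta_*$, each term of the last sum is $2^{o(j)}$. The total cost is $N^{\alpha+o(1)}$, which proves the upper bound in Theorem 1.

**Faster tables.** Under the hypothesis of Theorem 2(a), a table costs $O(s^\tau)$. Stop instead when $\kappa(V)\ge s^{\tau-2}$. A tile then costs $O(s^2\min\{\kappa(V),s^{\tau-2}\})$. The calculation in (2) gives the exponent $1+\psi(\theta)$, where
$$
\psi(\theta)=\tfrac12(1-\theta)(\tau-2).
$$
Since $\tau<3$, we have $\theta<\theta_*$. By convexity, $\psi(\theta)\le(\theta/\theta_*)\psi(\theta_*)<\alpha-1$. This proves Theorem 2(a).

**Edge maps.** A single fork can serve any two adjacent sides, or the two split sides. The two end sides are served by linking one fork in each child. We may also treat every tile as a root, because $\sum_j2^j(N/2^j)^{\alpha+\varepsilon}=O(N^{\alpha+\varepsilon})$. This gives a circuit of size $N^{\alpha+o(1)}$ for the best curve over all tiles and all pairs of sides.

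Now traverse this circuit backwards from the value $0$ at the output. A maximum passes its backward value to both inputs. An addition passes to each input its backward value plus the forward value of the other input. Each node keeps the largest value it receives. At a segment, the backward value plus the segment's weight is the largest weight of a curve through it. All these scores are thus obtained in time $N^{\alpha+o(1)}$.

**Mean responses.** Suppose $A$ and $D$ are integers of polynomial magnitude. Distinct responses then differ by at least $N^{-O(1)}$. Bisection on $\lambda$, with weights $A-\lambda D$, finds a curve of exactly maximal response after $O(\log N)$ searches. Searching in both directions maximizes $|R|$.

## 6 Lower bound

We now show that the pasts distinguished by the algorithm cannot be merged. We first turn the jobs into conflicting curves. We then use these curves to encode the triangles of a graph.

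### 6.1 Conflicting routes

Divide a square tile into $t\times t$ smaller tiles, called *boxes*, and mark some of them as *slots*. A *route* of a slot is a left-to-right coarse curve of boxes that visits this slot and no other. Its parts before and after the slot are its *head* and *tail*.

**Lemma 4.** *For every $\varepsilon>0$ there are a power of two $t$ and positive integers $m\le t^2$ and $Z\le t$ with*
$$
mZ^3\ge(tZ)^{2(\alpha-\varepsilon)}, \tag{3}
$$
*and a choice of $m$ slots with $Z$ numbered routes each, such that:*

*(i) the slots occupy the second row and second column of distinct aligned $4\times4$ groups of boxes;*

*(ii) all routes of a slot cross it horizontally, in the same direction;*

*(iii) for routes $z<z'$ of one slot, the head of $z$ and the tail of $z'$ visit a common tile that does not contain the slot.*

*Proof.* Let $k$ be a large even integer. Put $t=2^{k/2+4}$ and $\theta=\theta_*$.

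We first choose $m$ and $Z$. By Lemma 1, $\mathbb E\kappa_k^\theta\ge2^{k(1-\theta)/2}$. The contribution of the values $\kappa_k>2^{k/2}$ is at most
$$
2^{-k(2-\theta)/2}\,\mathbb E\kappa_k^2=O\bigl(2^{k(\theta/2-0.084)}\bigr).
$$
This is of smaller order, because $\theta<0.534$. The remaining values lie in at most $k$ ranges $[2Z,4Z)$, with $Z\le t$ a power of two. Hence one range contains the labels of $m$ tiles of level $k$, where
$$
mZ^\theta\ge c\,t^{3-\theta}/k
$$
for an absolute constant $c>0$. Multiplying by $Z^{3-\theta}$ gives $mZ^3\ge c(tZ)^{2\alpha}/k$. This implies (3) for large $k$.

Next we construct coarse curves of level $k+4$. Put a fork $F(e,p,q)$ on the upper left quadrant, with entry $p$ on its left side and exits $e,q$ on its bottom and right sides. Refine it repeatedly by Lemma 3.

The near child of this fork has at least one port on every side. Below that child, the numbers of ports are therefore at least the labels obtained by treating it as the whole image. Take the $m$ selected tiles at depth $k$ below it, and one child $Y$ of each. Every such $Y$ is a square of level $k+4$ with at least $2Z$ jobs.

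Fix a job on $Y$, and cross $Y$ according to one of its requests. Extend this curve upwards through the ancestors of the job. By the refinement table, a request of a child job either is already a request of its parent, or becomes one when continued through a link and the sibling tile. In the second case (F1) supplies the continuation. At the top we have a curve that leaves the quadrant through its right or bottom side. Continue it to the right side of the square, through the upper right quadrant or the two lower quadrants, respectively.

When the parent job is a fork, the continuation through the sibling always occurs. A fork has two jobs in each child. The new port of one is an entry, and the new port of the other is an exit. Curves extended through the first job visit the sibling before $Y$, and curves extended through the second visit it after $Y$.

Order the jobs on $Y$ lexicographically along their ancestry, putting "before" first at each fork. The ancestries of two distinct jobs separate at a fork. At that fork, the earlier job's curve visits the sibling before $Y$, and the later job's curve visits it after $Y$. This gives (iii).

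Finally, divide each tile of level $k+4$ into $4\times4$ boxes, and place a slot in each $Y$ as in (i). Let each curve enter and leave these tiles at corner boxes. In its own tile $Y$, choose diagonally opposite corners, which is possible for any two different sides. There, move vertically to the second row, traverse that row, and move vertically to the exit. In every other tile, follow a monotone path along the outer ring of boxes.

By (F3) the results are routes, and (iii) is preserved. At least $Z$ routes of each slot cross it in the same direction. We keep $Z$ of these. $\square$

### 6.2 Encoding a weighted graph

We will declare some segments between side midpoints to be *open*. All other segments get a prohibitively large negative weight. Open segments have weight zero unless stated otherwise. A *terminal* of a box is a midpoint gate on its boundary, declared to be an entry or an exit.

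**Lemma 5.** *Let a box of size $s$ have at most $s/6$ terminals on each side, with no two directly opposite each other. Prescribe weights for some pairs (entry, exit) on different sides. Segments can be opened so that the open chains from boundary to boundary are exactly one beam curve for each prescribed pair, with the prescribed weight. Each cell has at most one open horizontal, one open vertical and one open diagonal segment.*

*Proof.* Assign to each terminal the row or column of cells perpendicular to its side. These lines are distinct. Give each exit two further private lines perpendicular to its own, one for approaching it from each direction. There are enough lines, since at most $s/3+2s/3$ are needed in each orientation.

For a prescribed pair with perpendicular lines, follow the entry's line and turn onto the exit's line by a diagonal segment. For parallel lines, turn first onto the appropriate private line of the exit, and then onto the exit's line. Open exactly the segments of these chains, and put the prescribed weight on the first diagonal of each. The chains are monotone, so (F3) applies.

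Every line is used in one direction. Straight segments never change lines, and after its first diagonal an open chain has a forced continuation. Hence there are no other chains. A cell lies on one row and one column, which gives the last assertion. $\square$

Fix $t,m,Z$ from Lemma 4 and an integer $J\ge1$. Put $h=Z^J$ and $[Z]=\{1,\dots,Z\}$.

**Lemma 6.** *Let $n\ge12mZ(tZ)^J$. Consider a complete tripartite graph with edge weights $W$ and parts $[Z]^J$, $\mathcal X$, $\mathcal Y$, where $|\mathcal X|=m^Jh$ and $|\mathcal Y|=h$. In time $O(N)$ one can assign segment weights for which $\mathrm{OPT}$ equals the largest weight of a triangle.*

*Proof.* Put $s_0=n/t^J\ge12mZh$. For $i=0,\dots,J$ we build square *blocks* of depth $i$ and size $s_0t^i$. A block has entry terminals on its left side, tagged by strings $\zeta\in[Z]^J$. It has exit terminals on its right side, tagged by pairs $(y,\eta)\in\mathcal Y\times[Z]^i$. At most $m$ terminals carry any one tag.

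A block of depth $0$ is responsible for $h$ vertices of $\mathcal X$. It has a row for each $\zeta$, above these a row for each $y$, and a column for each of its vertices $x$. Open the chains that run right along row $\zeta$, up column $x$, and right along row $y$. Give their two diagonals the weights $W(\zeta,x)$ and $W(x,y)$.

For a block of depth $i\ge1$, place a block of depth $i-1$ in each of the $m$ slots. Reflect it if the routes cross that slot leftwards. The inner blocks are responsible for disjoint subsets of $\mathcal X$. For each slot, lay out the following *lanes*.

- For every $\zeta\in[Z]^J$, a lane starts at an entry tagged $\zeta$ and follows the head of route $\zeta_i$. In its last box it connects to all entries of the inner block tagged $\zeta$.
- For every $(y,\eta)\in\mathcal Y\times[Z]^i$, a lane follows the tail of route $\eta_i$ and ends at an exit tagged $(y,\eta)$. In its first box it is fed by all exits of the inner block tagged $(y,\eta_1\dots\eta_{i-1})$.

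Each lane has a private terminal on every box side it crosses, other than the sides of its slot. A side thus carries at most
$$
2mhZ^i\le s_0t^{i-1}/6
$$
terminals, where we used $Z\le t$. The positions on the sides of slots are already fixed, and no box is adjacent to two slots. Choose the other positions side by side, avoiding those used on the two neighboring parallel sides. Lemma 5 then realizes all connections in the boxes that are not slots.

The image is one block of depth $J$. Write $|\cdot|$ for the sum of the symbols of a string, and fix $\Lambda>6\max|W|$. Using the pair weights of Lemma 5, add $-\Lambda|\zeta|$ for starting at an outermost entry tagged $\zeta$. Add $W(y,\eta)+\Lambda|\eta|$ for finishing at an outermost exit tagged $(y,\eta)$.

The vertex $x$ determines the nested slots that a chain visits. Hence the open left-to-right chains correspond to quadruples $(\zeta,x,y,\eta)$, and have weights
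$$
W(\zeta,x)+W(x,y)+W(y,\eta)+\Lambda\bigl(|\eta|-|\zeta|\bigr). \tag{4}
$$
There are three cases.

- If $\eta=\zeta$, the chain follows a whole route at every depth, so it is a beam curve. Its weight is that of the triangle $\zeta xy$.
- If $\eta_i>\zeta_i$ for some $i$, then by Lemma 4(iii) the chain leaves a tile and later returns to it. By (F2) it is not a beam curve.
- Otherwise $|\eta|<|\zeta|$, and (4) is smaller than the weight of every triangle.

This proves the lemma. $\square$

### 6.3 Max-plus circuits

Expanding a circuit by distributivity gives a set of formal sums of its inputs, which it is said to *produce*. We use two known results.

- Suppose a max-plus circuit computes, for weights of both signs, the maximum of a set of sums in each of which no variable is repeated. Then it produces exactly that set [12, Lemma 5].
- Suppose a circuit produces $S$ sums, and the sum of any two of them contains no third one. Then its size is at least $S-1$ [10], [12, Theorem 12].

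The second result applies to the triangles of a graph, viewed as sums of edge variables. Indeed, a triangle contained in the union of two triangles shares two edges with one of them, and so equals it.

Take a circuit for $\mathrm{OPT}$. By (F2) and the first result, it produces exactly the left-to-right beam curves. Choose the largest $J$ allowed by Lemma 6, and evaluate the circuit on the weights of that lemma with $W=0$ and $\Lambda=1$.

Wherever a maximum has unequal inputs, replace it by its larger input. By induction through the circuit, what remains produces exactly the optimal curves. This is the envelope argument of [11]. By (4), these are the curves with $\eta=\zeta$, one for each triangle.

Now replace each input by the edge variable $W(\cdot,\cdot)$ assigned to that segment, or by $0$ if there is none. The resulting circuit produces all $h^2\cdot m^Jh=(mZ^3)^J$ triangles. By the second result and (3), the original size is at least
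$$
(mZ^3)^J-1\ge(tZ)^{2J(\alpha-\varepsilon)}-1=\Omega_\varepsilon\bigl(N^{\alpha-\varepsilon}\bigr).
$$

For the table, use a single block of depth $0$ with $h=n/2$, giving weight $-\infty$ to the segments that are not open. The table then contains $\max_x\{W(\zeta,x)+W(x,y)\}$ for all $\zeta,y$. Another $O(h^2)$ operations give the heaviest of the $h^3$ triangles. By the same two results, the table needs $h^3-O(h^2)=\Omega(N^{1.5})$ operations. This completes the proof of Theorem 1. $\square$

### 6.4 Unrestricted algorithms

To prove Theorem 2(b), fix $\varepsilon<\alpha-\beta$. Put $P=(tZ)^{2J}$ and $\nu=m^Jh$. By (3), $h^2\nu\ge P^{\alpha-\varepsilon}$. Since $m\le t^2$, we also have $h\nu\le P$. Therefore
$$
\nu=\frac{(h\nu)^2}{h^2\nu}\le P^{2-\alpha+\varepsilon}.
$$

Given a graph, take three copies of its vertex set and give missing edges a large negative weight. After padding by a constant factor, the parts have size $\nu$ for some $J$. Divide two parts into groups of size $h$. This gives $(\nu/h)^2$ instances of Lemma 6, each with $N=O(P)$. Their total cost is at most a constant times
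$$
\frac{\nu^3}{h^2\nu}\,P^\beta\le\nu^3P^{-(\alpha-\beta-\varepsilon)}
\le\nu^{\,3-\frac{\alpha-\beta-\varepsilon}{2-\alpha+\varepsilon}}.
$$
Letting $\varepsilon$ tend to zero proves the claim. $\square$

Since $(\alpha-1)/(2-\alpha)>0.303$, a search in time $N^{1+o(1)}$ would give the bound $O(\nu^{2.7})$ stated in the introduction.

**Weights that come from an image.** So far the segment weights were arbitrary. For the family of curves through side midpoints, the reduction can also be carried out with pixel intensities and the width-two filter of [1], evaluated by the trapezoidal rule.

Give a cell the coordinates $\{0,\dots,4\}^2$, and set its boundary intensities to zero. Up to the sign given by the direction, its responses are as follows.

| Segment | $A$ | $D$ |
|---|---|---|
| horizontal | $\sum_{i=1}^3\bigl(I(i,3)-I(i,1)\bigr)$ | $8$ |
| vertical | $\sum_{i=1}^3\bigl(I(3,i)-I(1,i)\bigr)$ | $8$ |
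| diagonal between $(0,2)$ and $(2,0)$ | $I(1,2)+I(2,1)$ | $4$ |

The other diagonals are symmetric. Let $w$ denote the weights of the open segments, and choose $\gamma>0$ with $\gamma\sum|w|<1$. We arrange that $A-D=\gamma w$ on every open segment.

A cell has at most one open diagonal. Give its two pixels equal values that produce the required $A$, and set the remaining pixels among $(1,2),(2,1),(2,3),(3,2)$ to zero. The other three undirected diagonals then have $|A|<3$. Next use $I(1,3)$ and $I(3,3)$ to set the horizontal and vertical values of $A$ independently, taking $A=0$ where neither direction is open.

Every segment that is not open now has $A-D\le-1$, so any curve using one has $R<1$. Consequently, some left-to-right curve has $R\ge1$ exactly when some triangle has nonnegative weight. Bisection on a common shift of the edge weights recovers the largest triangle weight. Thus Theorem 2(b) also holds for the problem of deciding whether an image contains such a curve with response at least a given threshold.

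## 7 Conclusion

We determined the exponent of exact beam-curve search by pure dynamic programming. The stringent recursion of [1] is optimal in that model for the table it builds. Finding the best curve, or the best additive score through every segment, is polynomially cheaper, though not nearly linear. Both bounds are governed by the same additive labeling of the cuts.

The exponent $\alpha$ is exact for max-plus circuits only. By [14] and Theorem 2(a), unrestricted algorithms can go somewhat below it, and Theorem 2(b) ties any such gain to the triangle problem. Our results are asymptotic, and we have not measured running times. We have no closed form for $\alpha$. It also remains open whether the nonlinear score of [2], which subtracts a length-dependent threshold from the response, can be maximized exactly within the same bound.
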